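# ROUND THE TEST OUTWARD: A SHORT PROOF THAT ONE QUANTIZER SERVES EVERY HUBER LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that observations for a binary test can be compressed once, to logarithmically many symbols, and still support a near-optimal robust test at every Huber contamination level. Its proof builds a randomized encoder from two kinds of bins and tracks how compression moves the clipping thresholds of the least-favorable pair. We give a shorter, self-contained proof in which the thresholds never move. The encoder is deterministic and is given by one formula. The decoder takes the clipped score of the uncompressed problem and rounds it away from zero on each bin. One tail inequality and a second-order expansion then yield both the information bound and the sample bound. The theorem follows at full strength, with a smaller bound on the alphabet and with the loss reduced from cubic to linear in the growth factor. The same encoder also serves every total-variation radius.

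## 1 INTRODUCTION

Consider a sensor that must quantize its data today for a test whose tolerance to contamination will be set tomorrow. The main theorem of Anonymous (2027) says that the delay is cheap. For known finite laws and any growth factor $q\ge2$, one encoder with $O(1+\log(1/J)/\log q)$ outputs keeps a $1/(4q^3)$ fraction of the robust Hellinger information at every feasible level. Here $J$ is of the order of the clean squared Hellinger distance.

The obstacle is cancellation. A robust test relies on the gap between the means of its score under the two hypotheses, less the amount that contamination can shift them. Near the largest feasible level these two quantities almost agree. An argument that gives up a constant fraction of the nominal gap may therefore give up the whole margin.

The original proof, which is the only earlier one we know, handles this by solving the robust problem twice, before and after compression. Two inequalities for clipped first moments compare the two sets of clipping thresholds, and a third compares clipped second moments. To satisfy all three, the encoder bins strong evidence by value, bins weak evidence by mass, and splits atoms at random.

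We never solve the compressed problem. A lower bound on its information needs only one good score, which we obtain by rounding the raw clipped score *outward*, to its most extreme value on each bin. The gap cannot shrink. The range does not grow, so contamination gains nothing. The entire cost falls on the second moment, where there is no cancellation and a constant factor is harmless. Bins of geometrically growing tail mass control that cost. This removes the two binning regimes, the atom splitting, the first-moment inequalities and the threshold comparison. The proof does not even need the optimality of Huber's pair.

## 2 Problem formulation and related work

Fix distinct laws $P,Q$ on $[d]$ and put $V=\mathrm{TV}(P,Q)$. The Huber class $\mathcal H_\varepsilon(P)$ consists of the laws $(1-\varepsilon)P+\varepsilon R$, with $R$ any law on the same alphabet. The feasible levels are $0\le\varepsilon<\varepsilon_*=V/(1+V)$. With $h^2(U,W)=\sum_i(\sqrt{U_i}-\sqrt{W_i})^2$, the robust information is

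$$\mathcal I_\varepsilon(P,Q)=\inf\{h^2(U,W):U\in\mathcal H_\varepsilon(P),\ W\in\mathcal H_\varepsilon(Q)\}.$$

Write $n_\varepsilon$ for the least number of iid observations with which the two classes can be tested with both worst-case errors at most $1/4$. Write $n^T_\varepsilon$ for the same quantity when each observation first passes through an encoder $T$. The encoded laws lie in the output classes $\mathcal H_\varepsilon(TP)$ and $\mathcal H_\varepsilon(TQ)$, so a test for those classes bounds $n_\varepsilon^T$.

Following Anonymous (2027), set $m=(P+Q)/2$, $z=(P-Q)/(P+Q)$ and $J=\mathbb E_mz^2$, with $z_i=0$ when $m_i=0$. Writing $x_\pm=\max(\pm x,0)$, we have

$$|z|\le1,\qquad \mathbb E_mz_+=\mathbb E_mz_-=V/2,\qquad J\le V\le1.\tag{1}$$

We use two textbook inequalities: $\mathrm{TV}\le h$ and $h^2(U^{\otimes n},W^{\otimes n})\le n\,h^2(U,W)$.

**Geometric partitions.** Without contamination, Bhatt et al. (2019) and Pensia et al. (2023) obtain logarithmic alphabets from thresholds that are geometric in the strength of the evidence. The former analyze their quantizer through a tail integral, as we do. Cells of geometrically growing size go back to Birgé's (1987) histograms for decreasing densities. Daskalakis et al. (2011) exploit the fact that one such partition suits all monotone distributions. Anonymous (2027) separates the two signs, uses geometric masses for weak evidence, and bounds each signed second moment from below by Jensen's inequality. We keep these three ideas. Our addition is outward rounding, which makes mass bins sufficient on their own.

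**Robust tests after quantization.** The clipped pair in Appendix A is due to Huber (1965). Veeravalli et al. (1994) carry least-favorable pairs over to decentralized detection, and Theorem 4.6 of Pensia et al. (2023) uses this to design a quantizer for a given total-variation radius. Inequality (12) below is an instance of the same principle, and we verify it directly. The passage from exponential moments to a test is the standard Chernoff argument, which also appears in Appendix A of Anonymous (2027).

## 3 One deterministic encoder at every level

**Theorem 1** (Reusable representation)**.** *Let $P\ne Q$ be laws on $[d]$ and let $q\ge2$. There is a deterministic encoder $T$ with at most*

$$\min\{d,\ 2\lceil\log_q(5/V^2)\rceil\}$$

*outputs such that $\mathrm{TV}(TP,TQ)=V$ and, for every $0\le\varepsilon<\varepsilon_*$,*

$$\mathcal I_\varepsilon(TP,TQ)\ge\frac{\mathcal I_\varepsilon(P,Q)}{8q},\qquad n^T_\varepsilon\le90q\,n_\varepsilon.\tag{2}$$

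*The encoded information is taken over the full output Huber classes.*

This contains Theorem 1 of Anonymous (2027), constants included. For $q\ge2$ we have $8q\le4q^3$ and $90q\le80q^3$, and $J\le V\le 1$ gives

$$2\lceil\log_q(5/V^2)\rceil\le2+\frac{2\log5+4\log(1/J)}{\log q}\le5+\frac{3\log8+6\log(1/J)}{\log q}.$$

**Encoder construction.** For each symbol, take the mass of the evidence that is at least as extreme on its side:

$$\tau_i=\begin{cases}m\{z\ge z_i\},&z_i\ge0,\\ m\{z\le z_i\},&z_i<0.\end{cases}$$

With $\eta=V^2/4$, the encoder reports the side and the order of magnitude of this tail:

$$T(i)=\Big(\mathbf 1\{z_i\ge0\},\ \big\lceil\log_q(1+\tau_i/\eta)\big\rceil\Big).\tag{3}$$

Its output alphabet is the set of values it takes, and a *bin* is the preimage of one output. Symbols $i,j$ in the same bin lie on the same side and satisfy

$$\eta+\tau_j\le q(\eta+\tau_i).\tag{4}$$

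**Lemma 2** (Outward rounding)**.** *For $s,t\in(0,1]$, let $f$ be $z$ clipped to $[-s,t]$. Let $g_i$ be the value of $f$ farthest from zero on the bin of $i$. Then $g$ takes values in $[-s,t]$, agrees with $f$ wherever $f\in\{-s,t\}$, and satisfies*

$$gf\ge f^2,\qquad \mathbb E_mg^2\le2q\,\mathbb E_mf^2.\tag{5}$$

Why is rounding cheap when a bin may span many strengths? Rounding replaces each tail $\{f>u\}$ by the union of the bins it meets. By (4), this multiplies its mass by at most $q$ and adds at most $q\eta$. The additive term is affordable because clipping at $t$ always leaves a second moment of at least $\eta t^2$ (Appendix B).

**Testing with the rounded score.** Given $\varepsilon$, Huber's construction supplies contaminated laws $U,W$ whose contrast $(U-W)/(U+W)$ is a clipped copy $f$ of $z$ (Appendix A). Their contaminants sit where $f$ is clipped. Rounding leaves those values unchanged, so the same contaminants are the worst ones for $g$, even among all laws on the outputs. Put $S=\sum_if_i^2(U_i+W_i)$, which is at least $\mathcal I_\varepsilon(P,Q)$. By (5), the means of $g$ under $U$ and $W$ differ by at least $S$, while its two second moments sum to at most $2qS$. A score with these moments certifies information of order $S^2/(qS)=S/q$. Appendix C carries out the calculation.

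## 4 Smaller budgets and other neighborhoods

Let $\mathcal R_K$ be the infimum of $\sup_{0\le\varepsilon<\varepsilon_*}n^T_\varepsilon/n_\varepsilon$ over encoders with at most $K$ outputs.

**Corollary 3** (Prescribed alphabet)**.** *For every integer $K\ge2$,*

$$\mathcal R_K\le90\max\big\{2,\ (5/V^2)^{1/\lfloor K/2\rfloor}\big\}.$$

To see this, take $q$ equal to the displayed maximum. Theorem 1 then uses at most $2\lfloor K/2\rfloor$ outputs. Since $\lfloor K/2\rfloor\ge K/3$ and $V\ge J$, we get $\log(1+\mathcal R_K)=O(1+\log(1/J)/K)$. This is the general upper bound in Theorem 3 of Anonymous (2027), obtained here without a separate argument for small $K$.

**Proposition 4** (Total-variation neighborhoods)**.** *Replace the input and output Huber classes by total-variation balls of radius $\varepsilon$. The same encoder (3) satisfies (2) for every $0\le\varepsilon<V/2$, that is, whenever the raw balls are disjoint.*

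Only the choice of $U$ and $W$ changes (Appendix D).

## 5 Scope and limitations

We reprove the representation theorem of Anonymous (2027) and the budget bound that follows from it. That paper's alphabet lower bound and learning results are separate statements, and we do not revisit them. As in the original theorem, the laws are known and both hypotheses share one contamination bound. Our constants are not optimized. They improve the worst-case guarantee, but they do not imply that (3) retains more than the earlier encoder on every pair.

## AI USE STATEMENT

An AI model developed the argument and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the whole proof of Theorem 1, and Appendix D proves Proposition 4. No step depends on a computer calculation or on a lemma from the cited papers.

## A The clipped pair

Fix $0\le\varepsilon<\varepsilon_*$. The total mass of $(1-\varepsilon)\max(P,aQ)$ is continuous in $a$. It equals $1-\varepsilon\le1$ at $a=0$ and $(1-\varepsilon)(1+V)>1$ at $a=1$. The same holds with $P$ and $Q$ exchanged. Hence there are $a,b\in[0,1)$ for which

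$$U=(1-\varepsilon)\max(P,aQ),\qquad W=(1-\varepsilon)\max(Q,bP)$$

are probability laws. They belong to $\mathcal H_\varepsilon(P)$ and $\mathcal H_\varepsilon(Q)$, respectively.

Put $s=\frac{1-a}{1+a}$ and $t=\frac{1-b}{1+b}$, and let $f$ be $z$ clipped to $[-s,t]$. On $\{P<aQ\}=\{z<-s\}$ we have $U=aW$. On $\{Q<bP\}=\{z>t\}$ we have $W=bU$. Elsewhere $(U,W)=(1-\varepsilon)(P,Q)$. In all three cases

$$U-W=f\,(U+W).\tag{6}$$

Moreover,

$$U-(1-\varepsilon)P\ \text{ is a mass }\varepsilon\text{ on }\{f=-s\},\qquad W-(1-\varepsilon)Q\ \text{ is a mass }\varepsilon\text{ on }\{f=t\}.\tag{7}$$

## B Proof of the outward-rounding lemma

Each bin lies on one side. Thus $0\le f\le g\le t$ where $z\ge0$, and $-s\le g\le f<0$ where $z<0$. This gives every claim except the second-moment bound.

Fix $0<u<t$. If $\{g>u\}$ is nonempty, choose $j$ in it with the least $z_j$. Then $z_j\ge0$ and $m\{g>u\}\le\tau_j$. The bin of $j$ contains some $i$ with $f_i>u$, and $\tau_i\le m\{f>u\}$ because $f$ is nondecreasing in $z$. By (4),

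$$m\{g>u\}\le q\big(\eta+m\{f>u\}\big).$$

This also holds when $\{g>u\}$ is empty. Integrating against $2u\,du$ over $(0,t)$ gives

$$\mathbb E_mg_+^2\le q\big(\eta t^2+\mathbb E_mf_+^2\big).$$

Since $f_+=\min(z_+,t)\ge tz_+$, Jensen's inequality and (1) give $\mathbb E_mf_+^2\ge(tV/2)^2=\eta t^2$. Therefore $\mathbb E_mg_+^2\le2q\,\mathbb E_mf_+^2$. The same argument on the negative side, with $s$ in place of $t$, gives $\mathbb E_mg_-^2\le2q\,\mathbb E_mf_-^2$. Adding the two bounds proves (5). ∎

## C Proof of the representation theorem

We have $0<\tau_i\le1$ and $1+1/\eta\le5/V^2$, so the index in (3) lies between $1$ and $\lceil\log_q(5/V^2)\rceil$. A function on $[d]$ also takes at most $d$ values, which proves the output count. No bin mixes positive and negative values of $P-Q$, so $\mathrm{TV}(TP,TQ)=V$.

Fix $\varepsilon$. Take $U,W,f,s,t$ from Appendix A and $g$ from Lemma 2. Since $g$ is constant on bins, we also regard it as a function of the output. By (6), omitting symbols of zero mass,

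$$S:=\sum_if_i^2(U_i+W_i)=\sum_i\frac{(U_i-W_i)^2}{U_i+W_i}\ge h^2(U,W)\ge\mathcal I_\varepsilon(P,Q).\tag{8}$$

**Moments of the rounded score.** From (6) and $gf\ge f^2$,

$$\mathbb E_Ug-\mathbb E_Wg=\sum_ig_if_i(U_i+W_i)\ge S.\tag{9}$$

By (7), $S=2(1-\varepsilon)\mathbb E_mf^2+\varepsilon(s^2+t^2)$. Since $g=f$ on both sets in (7), inequality (5) gives

$$\mathbb E_Ug^2+\mathbb E_Wg^2=2(1-\varepsilon)\mathbb E_mg^2+\varepsilon(s^2+t^2)\le2qS.\tag{10}$$

Put $\lambda=1/(4q)$, $A=\mathbb E_Ue^{-\lambda g}$ and $B=\mathbb E_We^{\lambda g}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\sqrt{AB}\le\frac{A+B}2\le1-\frac{\lambda S}2+q\lambda^2S=1-\frac S{16q}.\tag{11}$$

Now let $U'\in\mathcal H_\varepsilon(TP)$ and $W'\in\mathcal H_\varepsilon(TQ)$ be arbitrary. Because $-s\le g\le t$,

$$\begin{aligned}\mathbb E_{U'}e^{-\lambda g}&\le(1-\varepsilon)\mathbb E_Pe^{-\lambda g}+\varepsilon e^{\lambda s}=A,\\ \mathbb E_{W'}e^{\lambda g}&\le(1-\varepsilon)\mathbb E_Qe^{\lambda g}+\varepsilon e^{\lambda t}=B.\end{aligned}\tag{12}$$

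The equalities again use $g=f$ on the sets in (7).

**Information.** Cauchy–Schwarz and (12) give $\sum_y\sqrt{U'_yW'_y}\le\sqrt{AB}$. By (11) and (8),

$$h^2(U',W')\ge2-2\sqrt{AB}\ge\frac S{8q}\ge\frac{\mathcal I_\varepsilon(P,Q)}{8q}.$$

Taking the infimum over $U',W'$ proves the first bound in (2).

**Sample size.** Given encoded observations $Y_1,\dots,Y_n$, decide $P$ when $\prod_ke^{\lambda g(Y_k)}\ge(B/A)^{n/2}$. By Markov's inequality, (12) and (11), each worst-case error is at most $(AB)^{n/2}\le e^{-nS/(16q)}$. On the other hand, a raw test with $n_\varepsilon$ observations distinguishes $U$ from $W$, so

$$\tfrac14\le\mathrm{TV}(U^{\otimes n_\varepsilon},W^{\otimes n_\varepsilon})^2\le n_\varepsilon h^2(U,W)\le n_\varepsilon S.$$

Since $64\log4<89$, it follows that

$$n^T_\varepsilon\le\Big\lceil\frac{16q\log4}{S}\Big\rceil\le\lceil89q\,n_\varepsilon\rceil\le90q\,n_\varepsilon.\qquad∎$$

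## D Total-variation neighborhoods

Let $0\le\varepsilon<V/2$. By (1) and continuity, there are $s,t\in(0,1]$ with $\mathbb E_m(z-t)_+=\mathbb E_m(-z-s)_+=\varepsilon$. Take $f,g$ from Lemma 2 and put $U=m(1+f)$, $W=m(1-f)$. Then $U$ is obtained from $P$ by moving mass $\varepsilon$ from $\{f=t\}$ to $\{f=-s\}$, and $W$ is obtained from $Q$ by the reverse move. Both are therefore laws in their respective balls.

Identity (6) holds, and with it (8) and (9). Since $U+W=2m$, Lemma 2 gives $\mathbb E_Ug^2+\mathbb E_Wg^2\le2qS$, and (11) follows. For output laws $U',W'$ within total variation $\varepsilon$ of $TP,TQ$, the range of $g$ gives

$$\begin{aligned}\mathbb E_{U'}e^{-\lambda g}&\le\mathbb E_Pe^{-\lambda g}+\varepsilon(e^{\lambda s}-e^{-\lambda t})=A,\\ \mathbb E_{W'}e^{\lambda g}&\le\mathbb E_Qe^{\lambda g}+\varepsilon(e^{\lambda t}-e^{-\lambda s})=B.\end{aligned}$$

This replaces (12). The encoder maps each input ball into the corresponding output ball, so the last two paragraphs of Appendix C apply unchanged. ∎
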